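\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheoremstyle{newthm}{\topsep}{\topsep}{\itshape}{0pt}{\scshape}{.}{5pt}{}
\theoremstyle{newthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\IR}{\mathbb{R}}
\DeclareMathOperator\In{In}

\title{Approximate Consensus in Rooted Dynamic Networks:\\
A Short Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charron-Bost, F\"ugger, and Nowak showed that a dynamic network model admits
approximate consensus exactly when all of its communication graphs are rooted.
In that case, the problem is solved by every averaging algorithm in which a
process gives weight at least $\varrho>0$ to its own value and to each value it
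receives. We give a short, self-contained proof of this theorem. Sufficiency
follows from one inequality between the sorted values before and after a single
round. No product of graphs or matrices is formed, and no set of processes is
followed over time. The proof recovers the original bounds on decision times,
both for synchronous rounds and for bounded message delays.

For $n\geq2$ processes, precision $\varepsilon<1$, and synchronous rounds, the
same inequality lowers the bound from
$n\varrho^{-n}\log\frac1\varepsilon+n-1$ to
$2\varrho^{1-n}\log\frac1\varepsilon+n-1$ rounds. For each $\varrho\leq1/2$, one
such algorithm on dynamic rooted trees matches the leading term within a factor
of four.
\end{abstract}

\section{Introduction}

Clocks, sensors, and mobile agents often have to bring their values close
together while the links between them keep changing. The most basic way to do so
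is for each of them to replace its value, again and again, by an average of the
values it hears. Charron-Bost, F\"ugger, and Nowak~\cite{CFN14} proved that this
method reaches \emph{approximate consensus} in every network model in which any
method does. These are the models in which every communication graph has a
\emph{root}, that is, a process from which all others are reachable.

The difficulty is that the root may be different in every round, and that a
single round need not reduce the distance between the largest and the smallest
value. The earlier proofs known to us therefore study how influence travels
through a sequence of graphs. The purpose of this paper is to show that one
graph at a time is enough, provided that the values are sorted.

\subsection{Rooted dynamic networks}

We work in the setting of~\cite{CFN14}. In each round, an adversary picks the
communication graph on $n$ processes from a given set, the \emph{network model}.
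The model is \emph{coordinated} if each of its graphs has a root. An averaging
algorithm has \emph{parameter}~$\varrho>0$ if it gives weight at least~$\varrho$
to every received value, including a process's own.

The main theorem of~\cite{CFN14} states that approximate consensus is solvable
precisely in the coordinated models. Its quantitative form says that in these
models, every averaging algorithm with parameter~$\varrho$ reaches
precision~$\varepsilon\in(0,1)$ from initial values in $[0,1]$ within
\begin{equation}\label{eq:original}
n\Delta\,\varrho^{-n\Delta}\log\frac1\varepsilon+n\Delta-1
\end{equation}
rounds. Here received values are at most $\Delta$ rounds old, and $\Delta=1$ is
the synchronous case (see Theorems~7, 9, and~18 and Corollary~10
in~\cite{CFN14}).

\subsection{Contribution}

This paper contains three results. Their proofs use no outside theorem.

(i) Our main contribution is a short proof of the characterization, together
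with the bound~\eqref{eq:original} for synchronous rounds. Sort the current
values, and let $\delta_d$ be the largest difference between two values that are
$d$ places apart. Thus $\delta_0=0$, and $\delta_{n-1}$ is the quantity to be
made small. We show that after one round with a rooted graph, the new
differences satisfy
\[
\delta_d'\leq\varrho\,\delta_{d-1}+(1-\varrho)\,\delta_{n-1}\,.
\]
The inequality mentions neither the graph nor its root, so it can be iterated
however they change. After $n-1$ iterations, $\delta_{n-1}$ has contracted by
the factor $1-\varrho^{n-1}$.

(ii) For synchronous rounds in coordinated models, the inequality gives an
explicit function of the values that contracts in \emph{every} round. This
removes the factor~$n$ from the leading term of the decision time. An example
shows that the resulting term $2\varrho^{1-n}\log\frac1\varepsilon$ is optimal
within a factor of four for the class of averaging algorithms with parameter
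$\varrho\leq1/2$. This part is not needed for (i) or~(iii).

(iii) We obtain~\eqref{eq:original} for every~$\Delta$ by looking at the values
once every $\Delta$ rounds. The argument of~(i) then applies with
$\varrho^\Delta$ in place of~$\varrho$, and no further reasoning about graphs is
required.

\subsection{Related work}

Convergence of averaging over rooted graphs is proved by Cao, Morse, and
Anderson~\cite{CMA08a,CMA08b}, with and without delays; see also~\cite{CB13}.
They compose quadratically many graphs until one process has influenced all
others, which leads to an exponent of order~$n^2$ in the synchronous time bound.
The exponent~$n$ in~\cite{CFN14} comes from two steps. First, any product of
$n-1$ rooted graphs with self-loops is shown to be \emph{nonsplit}: any two
nodes have a common incoming neighbor. Second, this is turned into a contraction
by means of Dobrushin's coefficient. Delays are treated with $n\Delta$ virtual
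processes and a second proof of nonsplitness.

The simplest earlier proof of the synchronous bound that we know is due to the
same authors~\cite[Proposition~4 and Theorem~10]{CFN15}. It keeps the first
step. In the second, it replaces Dobrushin's coefficient by a direct estimate
along two chains of processes that lead back to a common ancestor. Reductions to
graph products remain in use in recent work~\cite{FN26}. Our proof dispenses
with the first step and with the chains. It shares two elementary facts with
these papers: a nonempty set that misses a root has an incoming
link~\cite{CFN14}, and a new value is a $\varrho$-share of any received value
plus a $(1-\varrho)$-share of a point in the current range~\cite{CFN15}.

Another approach without matrices comes from fault-tolerant consensus. Vaidya,
Tseng, and Liang~\cite{VTL12} split the processes of a static graph at the
midpoint of the range and show that one side propagates to the other. LeBlanc,
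Zhang, Sundaram, and Koutsoukos~\cite{LZSK12} show that the sets of processes
near the two extremes shrink, also in time-varying graphs. Such arguments can be
adapted to coordinated models. They too follow sets of processes through a block
of rounds, here against a sequence of thresholds.

Sorting is a known tool for bidirectional and cut-balanced systems; see
Hendrickx and Tsitsiklis~\cite{HT13}. The technique closest to ours is
Chazelle's reduction to \emph{twist systems}~\cite[Theorem~2.1]{Cha18}. For a
connected undirected graph, he shows that the sorted values $x_{(i)}$ before a
round and $y_{(i)}$ after it satisfy
\[
y_{(i)}\geq\varrho\,x_{(i+1)}+(1-\varrho)\,x_{(1)}
\qquad\text{and}\qquad
y_{(j)}\leq\varrho\,x_{(j-1)}+(1-\varrho)\,x_{(n)}
\]
for $i<n$ and $j>1$. He then bounds the $s$-energy by a credit scheme that
weights each pair of ranks according to $j-i$. In a rooted graph, either
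inequality can fail. For instance, the first fails for $i=1$ if the root hears
only itself and holds the unique smallest value. Our observation is that they
cannot both fail when $i<j$, and that for bounding~$\delta_d$ it does not matter
which one holds.

Concerning rates, Angeli and Bliman~\cite{AB07} obtain tight estimates from a
small linear system whose coordinates follow the spread of information from a
root; ours are indexed by differences of ranks. Ofir and Morse~\cite{OM26} show
that for $n>2$, no submultiplicative consensus seminorm makes all rooted
stochastic matrices with positive diagonal contractions. There is no conflict
with~(ii), where $\varrho$ is fixed and the function depends on it.

\section{Network models and averaging algorithms}

We recall the definitions of~\cite{CFN14}. The set of processes is
$[n]=\{1,\dots,n\}$, with $n\geq2$. A \emph{communication graph} is a directed
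graph on~$[n]$ that contains all self-loops. It is \emph{rooted} if some node,
called a root, has a directed path to every node. A \emph{network model} is a
nonempty set of communication graphs, and it is \emph{coordinated} if all of
them are rooted.

Each round $k\geq1$ has an arbitrary graph~$G(k)$ from the model. We write
$\In_p(k)$ for the set of all~$q$ such that $(q,p)$ is a link of~$G(k)$. In
round~$k$, process~$p$ learns the states that the processes in $\In_p(k)$ had
after round $k-1$, and computes its next state from them deterministically. Such
rounds are \emph{synchronous}; delays are introduced in Section~\ref{sec:delay}.

\subsection{Approximate consensus}

Process~$p$ starts with a value $x_p(0)\in[0,1]$ and may decide once. An
algorithm \emph{achieves $\varepsilon$-consensus} in a model if all of its
executions satisfy the following conditions.
\begin{description}
\item[\normalfont\em Termination.] Every process decides.
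\item[\normalfont\em Validity.] Every decision lies between the smallest and the
largest initial value.
\item[\normalfont\em $\varepsilon$-Agreement.] No two decisions differ by more
than~$\varepsilon$.
\end{description}
Approximate consensus is \emph{solvable} if this can be achieved for every
$\varepsilon>0$. The case $\varepsilon\geq1$ is trivial, so we assume
$0<\varepsilon<1$. Logarithms are natural.

\subsection{Averaging algorithms}

An \emph{averaging algorithm with parameter $\varrho>0$} performs updates
\begin{equation}\label{eq:update}
x_p(k)=\sum_{q\in\In_p(k)}w_{qp}(k)\,x_q(k-1)
\end{equation}
with weights $w_{qp}(k)\geq\varrho$ that sum to~$1$. For example, the
\emph{equal neighbor} algorithm uses the weights $1/|\In_p(k)|$ and has
parameter~$1/n$. In a rooted graph some process has two incoming neighbors, so
$\varrho\leq1/2$ in coordinated models.

Let $I(k)$ be the smallest interval containing the entries of~$x(k)$, and let
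$\delta(x)=\max_px_p-\min_px_p$. By~\eqref{eq:update}, $I(k)\subseteq I(k-1)$.
Hence $\delta(x(k))$ is nonincreasing and at most~$1$. If all processes decide
their current values at a prescribed round~$K$, then Termination and Validity
hold. We therefore say that the algorithm achieves $\varepsilon$-consensus
\emph{within $T$ rounds} if there is an integer $K\leq T$ such that
$\delta(x(K))\leq\varepsilon$ in every execution.

\section{Solvability by sorting}\label{sec:solv}

This section proves the characterization for synchronous rounds. We start with a
lemma on a single rooted graph, deduce that averaging succeeds in coordinated
models, and then show that no algorithm succeeds in any other model.

\subsection{Sorted values on a rooted graph}

Write $x_{(1)}\leq\dots\leq x_{(n)}$ for the entries of $x\in\IR^n$ in
nondecreasing order, and set
\[
\delta_d(x)=\max_{1\leq i\leq n-d}\big(x_{(i+d)}-x_{(i)}\big)
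\qquad\text{for }0\leq d\leq n-1\,.
\]
In particular, $\delta_0=0$ and $\delta_{n-1}=\delta$.

\begin{lem}\label{lem:sort}
Let $G$ be a rooted communication graph, and let $u,y\in\IR^n$ satisfy
$a\leq y_p-u_q\leq b$ for every link $(q,p)$ of~$G$. Then
$\delta_d(y)\leq\delta_{d-1}(u)+b-a$ for $1\leq d\leq n-1$.
\end{lem}

\begin{proof}
Fix a root~$r$ and two ranks $i$ and $j=i+d$. List the processes by
nondecreasing~$y_p$. Let $L$ consist of the first~$i$ and $H$ of the last
$n-j+1$. These sets are disjoint, so one of them misses~$r$. Negating $u$
and~$y$ and reversing the list exchanges their roles, so we may assume
$r\notin L$.

A path from~$r$ enters~$L$, so $L$ has at least $i+1$ incoming neighbors,
counting its own members. One of them, say~$q$, has $u_q\geq u_{(i+1)}$, and its
link into~$L$ gives
\[
y_{(i)}\geq u_{(i+1)}+a\,.
\]
One of the $n-j+1$ members of~$H$, say~$p$, has $u_p\leq u_{(j)}$, and its
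self-loop gives
\[
y_{(j)}\leq u_{(j)}+b\,.
\]
Subtracting, we get
$y_{(j)}-y_{(i)}\leq u_{(j)}-u_{(i+1)}+b-a\leq\delta_{d-1}(u)+b-a$.
\end{proof}

\subsection{Sufficiency of coordinated models}

\begin{thm}\label{thm:sync}
With synchronous rounds and a coordinated model, any averaging algorithm with
parameter~$\varrho$ achieves $\varepsilon$-consensus within
$(n-1)\big\lceil\varrho^{1-n}\log\frac1\varepsilon\big\rceil$ rounds.
\end{thm}

\begin{proof}
Let $(q,p)$ be a link of~$G(k)$. If we subtract~$\varrho$ from the weight of
$x_q(k-1)$ in~\eqref{eq:update}, the weights stay nonnegative and sum to
$1-\varrho$. Hence $x_p(k)-\varrho\,x_q(k-1)$ lies in the interval
$(1-\varrho)\,I(k-1)$. Lemma~\ref{lem:sort} with $u=\varrho\,x(k-1)$ and
$y=x(k)$ gives, for $1\leq d\leq n-1$,
\begin{equation}\label{eq:round}
\delta_d\big(x(k)\big)\leq
\varrho\,\delta_{d-1}\big(x(k-1)\big)+(1-\varrho)\,\delta\big(x(k-1)\big)\,.
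\end{equation}
Since $\delta_0=0$ and $\delta(x(k))$ is nonincreasing, induction on~$d$ yields,
for all $t\geq0$,
\begin{equation}\label{eq:block}
\delta_d\big(x(t+d)\big)\leq(1-\varrho^d)\,\delta\big(x(t)\big)\,.
\end{equation}
Applying this $m$ times with $d=n-1$, we get
$\delta\big(x(m(n-1))\big)\leq(1-\varrho^{n-1})^m\leq e^{-m\varrho^{n-1}}$, which
is at most~$\varepsilon$ once $m\geq\varrho^{1-n}\log\frac1\varepsilon$.
\end{proof}

The bound in Theorem~\ref{thm:sync} is at most~\eqref{eq:original} with
$\Delta=1$.

\subsection{Necessity of coordinated models}

The converse is the partition argument of~\cite{CFN14}, with an extremal choice
in place of the decomposition into strongly connected components.

\begin{thm}\label{thm:nec}
If a network model contains a graph~$G$ without a root, then no algorithm
achieves $\varepsilon$-consensus in it for any $\varepsilon<1$.
\end{thm}

\begin{proof}
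Choose a node~$p$ that reaches as many nodes of~$G$ as possible, and a node~$q$
that it does not reach. No node reaches both, since it would reach more nodes
than $p$ does. So the set~$P$ of nodes that reach~$p$ is disjoint from the
set~$Q$ of nodes that reach~$q$. No link enters either set from outside.

Use $G$ in every round, with initial value~$0$ on~$P$ and~$1$ elsewhere. The
processes in~$P$ go through the same states as when everyone starts with~$0$, so
$p$ decides~$0$ by Termination and Validity. Those in~$Q$ go through the same
states as when everyone starts with~$1$, so $q$ decides~$1$. This violates
$\varepsilon$-Agreement.
\end{proof}

As the equal neighbor algorithm is available in every model, the two theorems
give the characterization.

\begin{cor}[\cite{CFN14}]\label{cor:char}
A network model admits a solution to approximate consensus if and only if it is
coordinated. In that case, every averaging algorithm with a positive parameter
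is a solution.
\end{cor}

\section{Worst-case time complexity}

We now show that inequality~\eqref{eq:round} also determines the worst-case
speed of averaging with synchronous rounds. Put
\[
h_d=1-\varrho^d\,,\qquad
\lambda=1-(1-\varrho)\varrho^{n-1}\,,\qquad
\mu=1-\varrho^{n-1}\,.
\]
For $1\leq d\leq n-1$, we have
$\varrho h_{d-1}+(1-\varrho)h_{n-1}=h_d-(1-\varrho)\varrho^{n-1}$ and
$1-\varrho\leq h_d\leq1$. Therefore
\begin{equation}\label{eq:h}
\mu\,h_d\leq\varrho\,h_{d-1}+(1-\varrho)\,h_{n-1}\leq\lambda\,h_d\,.
\end{equation}

\subsection{Contraction in every round}

Define $V(x)=\max_{1\leq d\leq n-1}\delta_d(x)/h_d$.

\begin{thm}\label{thm:upper}
With synchronous rounds and a coordinated model, any averaging algorithm with
parameter~$\varrho$ satisfies $V(x(k))\leq\lambda\,V(x(k-1))$ for all $k\geq1$.
It achieves $\varepsilon$-consensus within
$2\varrho^{1-n}\log\frac1\varepsilon+n-1$ rounds.
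\end{thm}

\begin{proof}
By~\eqref{eq:round} and~\eqref{eq:h},
\[
\delta_d\big(x(k)\big)
\leq\big(\varrho\,h_{d-1}+(1-\varrho)\,h_{n-1}\big)\,V\big(x(k-1)\big)
\leq\lambda\,h_d\,V\big(x(k-1)\big)\,,
\]
which is the first claim. Inequality~\eqref{eq:block} with $t=n-1-d$ shows that
$V(x(n-1))\leq1$. Since $h_{n-1}\leq\lambda$, it follows that
$\delta(x(k))\leq h_{n-1}V(x(k))\leq\lambda^{k-n+2}$ for $k\geq n-1$. Finally,
$\lambda\leq e^{-\varrho^{n-1}/2}$ because $\varrho\leq1/2$, so
$k=\lceil2\varrho^{1-n}\log\frac1\varepsilon\rceil+n-2$ rounds suffice.
\end{proof}

\subsection{A matching execution on rooted trees}

\begin{thm}\label{thm:lower}
Let $0<\varrho\leq1/2$, and consider the model of all rooted trees on~$[n]$,
directed away from the root and with self-loops added. Some averaging algorithm
with parameter~$\varrho$ has a synchronous execution in this model such that
$\delta(x(k))>\varepsilon$ whenever
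$0\leq k<\frac12\varrho^{1-n}\log\frac1\varepsilon-1$.
\end{thm}

\begin{proof}
Every process other than the root receives two values. Let it give
weight~$\varrho$ to the larger and $1-\varrho$ to the smaller. Start process~$n$
with~$1$ and all others with~$0$. In each round, choose a process $p\neq n$ with
the smallest value, and use the tree in which $n$ is the root, $p$ is its only
child, and all remaining processes are children of~$p$. Then process~$n$ keeps
the value~$1$, and
\[
x_{(i)}(k)=\varrho\,x_{(i+1)}(k-1)+(1-\varrho)\,x_{(1)}(k-1)
\qquad\text{for }1\leq i\leq n-1\,.
\]
The numbers $z_d(k)=1-x_{(n-d)}(k)$ thus satisfy $z_0(k)=0$ and, for
$1\leq d\leq n-1$,
\[
z_d(0)=1\,,\qquad z_d(k)=\varrho\,z_{d-1}(k-1)+(1-\varrho)\,z_{n-1}(k-1)\,.
\]
By~\eqref{eq:h} and induction on~$k$, we get $z_d(k)\geq\mu^kh_d$. Since
$1-s\geq e^{-2s}$ for $0\leq s\leq1/2$, we conclude that
$\delta(x(k))=z_{n-1}(k)\geq\mu^{k+1}\geq e^{-2(k+1)\varrho^{n-1}}$. This
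exceeds~$\varepsilon$ in the stated range of~$k$.
\end{proof}

The recurrence for~$z_d$ is~\eqref{eq:round} with equality. By induction, every
synchronous execution with parameter~$\varrho$ in a coordinated model on~$[n]$
satisfies $\delta_d(x(k))\leq z_d(k)$. So the execution above maximizes
$\delta(x(k))$ for all~$k$ at once.

\section{Partially synchronous rounds}\label{sec:delay}

We finally allow received values to be outdated, as in~\cite{BT89,CFN14}. For an
integer $\Delta\geq1$, a \emph{$\Delta$-bounded execution}
replaces~\eqref{eq:update} by
\[
x_p(k)=\sum_{q\in\In_p(k)}w_{qp}(k)\,x_q\big(\kappa_q^p(k)\big)\,,
\]
where $k-\Delta\leq\kappa_q^p(k)\leq k-1$, $\kappa_p^p(k)=k-1$, and $x(k)=x(0)$
for $k<0$. As usual for this model, $I(k)$ now denotes the smallest interval
containing the entries of $x(k-\Delta+1),\dots,x(k)$. We write $|I(k)|$ for its
length. Again $I(k)\subseteq I(k-1)$, so Validity holds.

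\begin{thm}\label{thm:delay}
With $\Delta$-bounded executions and a coordinated model, any averaging
algorithm with parameter~$\varrho$ achieves $\varepsilon$-consensus within
$(n\Delta-1)\big\lceil\varrho^{1-n\Delta}\log\frac1\varepsilon\big\rceil$ rounds.
\end{thm}

\begin{proof}
Fix $t\geq0$, put $I=I(t)$, and let $s\geq t$. Every update after round~$t$ is a
convex combination of points of~$I$. Expanding along the self-loop at~$q$ shows
that for $0\leq\ell\leq\Delta-1$, the value $x_q(s+\ell)$ is such a combination
in which $x_q(s)$ has coefficient at least
$\varrho^\ell\geq\varrho^{\Delta-1}$. Hence
\begin{equation}\label{eq:self}
x_q(s+\ell)\in\varrho^{\Delta-1}x_q(s)+(1-\varrho^{\Delta-1})\,I
\qquad\text{for }0\leq\ell\leq\Delta-1\,.
\end{equation}
If $(q,p)$ is a link of $G(s+\Delta)$, then in round $s+\Delta$ process~$p$
gives weight at least~$\varrho$ to one of the values in~\eqref{eq:self}, and so
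\[
x_p(s+\Delta)-\varrho^\Delta x_q(s)\in(1-\varrho^\Delta)\,I\,.
\]
Lemma~\ref{lem:sort} gives
$\delta_d(x(s+\Delta))\leq
\varrho^\Delta\delta_{d-1}(x(s))+(1-\varrho^\Delta)|I|$.
By induction on~$d$, it follows that
$\delta_d(x(t+d\Delta))\leq(1-\varrho^{d\Delta})|I|$ for $0\leq d\leq n-1$.

Now take $s=t+(n-1)\Delta$. The values in~\eqref{eq:self}, for all~$q$, are
exactly those that define $I(t+n\Delta-1)$. Therefore
\[
|I(t+n\Delta-1)|
\leq\varrho^{\Delta-1}\delta\big(x(s)\big)+(1-\varrho^{\Delta-1})\,|I|
\leq(1-\varrho^{n\Delta-1})\,|I(t)|\,.
\]
Since $|I(0)|\leq1$, the values after $m(n\Delta-1)$ rounds differ by at most
$e^{-m\varrho^{n\Delta-1}}$. This is at most~$\varepsilon$ once
$m\geq\varrho^{1-n\Delta}\log\frac1\varepsilon$.
\end{proof}

The bound in Theorem~\ref{thm:delay} is at most~\eqref{eq:original}. Synchronous
executions are allowed under every delay bound, so Theorem~\ref{thm:nec} still
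applies. Hence Corollary~\ref{cor:char} holds for every~$\Delta$.

\section{Conclusion and Future Work}

We have derived the solvability of approximate consensus in coordinated models,
with the time bounds of~\cite{CFN14}, from one lemma about two vectors on a
single rooted graph. Changes of the root cause no difficulty because the
conclusion of the lemma refers only to ranks.

Two questions are left open here. Theorem~\ref{thm:lower} concerns the class of
all averaging algorithms with a given parameter, and does not settle the worst
case of a particular rule such as the equal neighbor algorithm. We also do not
know the exact worst-case decision time for $\Delta>1$.

\end{document}
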